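\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Proof}{\noindent{\bf Proof.}\ \ }
\newcommand{\bbox}{\hfill$\blacksquare$\medbreak}

\begin{document}

\title{An $\tilde{O}(\frac{\sqrt{d}}{\gamma})$-mistake online algorithm for learning halfspaces and threshold-protected databases in linear memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a one-pass algorithm that stores two vectors and learns a $d$-dimensional halfspace of margin $\gamma$ with at most $14\sqrt{d}\log(T)/\gamma$ expected mistakes on $T$ independent examples from an arbitrary unknown distribution. The perceptron, which also runs in linear memory, guarantees $1/\gamma^{2}$ mistakes. Up to the logarithm, the new bound is better for every $\gamma<1/\sqrt{d}$, which is the whole range in which an improvement is possible.

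The problem arises when an adversary with little memory watches a database that reveals only whether a noisy linear statistic exceeds a threshold, and the adversary does not control that threshold. Charge each wrong guess the distance between the statistic and the threshold. The algorithm then pays at most $O(\sqrt{d}\log T+\sigma d\log^{2}T)$ more than the noisy answers of the database would, where $\sigma$ bounds the noise. Without noise this replaces the perceptron's $\sqrt{T}$, and it is optimal up to $\log T$ even with unlimited memory. The algorithm needs no knowledge of the query-space, the margin or the noise. Its hypothesis moves with a velocity, and each mistake redraws one component of that velocity. A time-reversal argument shows that the expected squared speed stays $O(d\log T)$ however many mistakes are made.
\end{abstract}

\section{Introduction}

A database that answers many linear queries too accurately can be reconstructed \cite{DN03}. One defense is to release a single bit per query, saying whether the noisy answer exceeds a threshold. Choromanski, Rostamizadeh and Syed \cite{CRS15} showed that this defense can fail against an adversary with very little memory. Their adversary sees $T$ independent queries from an unknown distribution on a $d$-dimensional subspace of $\R^{D}$, uses each once, and estimates the exact answers with average error $\tilde{O}(1/\sqrt{T})$. It is given a basis of the subspace, and the hidden constant can be exponential in $d$. Most importantly, it chooses the thresholds, which lets it run a bisection. This leaves open what a small memory can achieve when the curator keeps control of the threshold.

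In that case the adversary has to learn a halfspace from a stream, and two kinds of algorithms are available. The perceptron \cite{Ros58,Nov62,FS99} stores one vector and makes at most $1/\gamma^{2}$ mistakes when the margin is $\gamma$. Cutting-plane methods make $O(d\log(1/\gamma))$ mistakes \cite{MT94}, but they keep a polytope or a matrix, as do the second-order perceptron \cite{CCG05} and the contextual search methods for thresholds chosen by the learner \cite{LLS21}. There is evidence that this gap is inherent when violated constraints are supplied by an adversary. Blanchard \cite{Bla24} proved that a randomized algorithm with $d^{1+\delta}$ bits, $0\le\delta\le 1/4$, needs $d^{-2\delta}\gamma^{-2(1-4\delta)+o(1)}$ calls to a separation oracle to find a point in a convex set containing a ball of radius $\gamma$, for $e^{-d^{o(1)}}\le\gamma\le d^{-1/2}$.

Acceleration reduces the dependence on $1/\gamma$ when the data set is stored and can be read many times \cite{SP12,JST21,KOS26}. On a stream, accelerated mini-batch methods save steps but not samples \cite{CSSS11}. Samples are saved for least squares \cite{JKKNS18,VF22,WF26}, under fourth-moment conditions on the inputs, and this line has recently been extended to generalized linear prediction \cite{CDF26}. For Gaussian regression, Sharan, Sidford and Valiant \cite{SSV19} conjectured that subquadratic memory forces a polynomial dependence on the condition number. We know of no published one-pass algorithm with near-linear memory that improves the perceptron's $1/\gamma^{2}$ for all distributions.

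This paper gives such an algorithm. It makes $O(\sqrt{d}\log(T)/\gamma)$ mistakes in expectation. Up to logarithms, this is the geometric mean of the perceptron bound and the cutting-plane bound. The guarantee follows from a stronger one that assumes no margin: on noiseless data, the margins of all misclassified queries sum to $O(\sqrt{d}\log T)$ in expectation. Every algorithm has to pay $\Omega(\sqrt{d})$ in this measure, so here linear memory is nearly as good as unlimited memory. The algorithm takes $O(D)$ time per query and adapts to the subspace without finding it. When the adversary does choose the thresholds, as in \cite{CRS15}, it yields average error $\tilde{O}(\sqrt{d}/T)$ on noiseless answers. We tolerate noise that depends on the query, but we do not average noise away. For heavy independent noise our results therefore complement those of \cite{CRS15} and do not replace them.

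Several ingredients have a history. Ruj\'an \cite{Ruj97} let a hypothesis move like a billiard ball among stored constraints. Redrawing velocities from a heat bath is due to Andersen \cite{And80}. Piecewise deterministic samplers preserve a Gibbs measure through random changes of velocity \cite{PdW12,BVD18,MDS20}, and they remain exact when a change uses a single data point \cite{BFR19}. Exponential step lengths were used for acceleration in \cite{Even21}. Our time-reversal inequality has the form of the fluctuation relations of Jarzynski and Crooks \cite{Jar97,Cro99}. The new step is to use such an inequality in place of the norm bound in Novikoff's proof. It applies from a cold start and needs no estimate of a mixing time.

\section{Model description and main result}

The database is a vector $w^{*}\in\R^{D}$ with $\|w^{*}\|\le1$, and a query is a unit vector $q\in\R^{D}$. All norms are Euclidean and $\log$ is the natural logarithm. The oracle $\mathcal{O}$ returns
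$$
y=\begin{cases}+1&\text{if } w^{*}\cdot q+\xi>0,\\ -1&\text{otherwise,}\end{cases}
$$
where $\xi$ is the noise. The pairs $(q^{t},\xi^{t})$, $t=1,\ldots,T$, are drawn independently from an unknown distribution $\mathcal{D}$. The queries lie in an unknown subspace $\mathcal{U}$ of dimension $d$, and $d=D$ is allowed. The noise may depend on the query in any way. Thus every distribution of labeled unit vectors fits the model, with any $w^{*}$ in the unit ball.

The normalization loses nothing. A query shorter than $1$ can be padded with a coordinate on which $w^{*}$ vanishes. A threshold $\theta$ announced with the query is absorbed by passing to $(q,-\theta)$ and $(w^{*},1)$ and rescaling. Each of these steps raises $d$ by at most one. The vectors in $[0,1]^{D}$ used in \cite{CRS15} are divided by $\sqrt{D}$.

In round $t$ the learner sees $q^{t}$, announces a guess $s^{t}\in\{-1,+1\}$, and then sees $y^{t}$. Memory is what it keeps between rounds. Time counts arithmetic operations and draws from standard one-dimensional distributions. We write $z_{+}=\max\{z,0\}$.

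\begin{definition}
A \emph{mistake} is a round with $s^{t}\ne y^{t}$, and $M$ is the number of mistakes. The \emph{loss} of a bit $s$ on a query $q$ is $\ell(s,q)=(-s\,w^{*}\cdot q)_{+}$. The total losses of the learner and of the oracle are
$$
L=\sum_{t=1}^{T}\ell(s^{t},q^{t}),\qquad L_{\mathcal{O}}=\sum_{t=1}^{T}\ell(y^{t},q^{t}).
$$
\end{definition}

So a bit on the wrong side of the threshold costs the distance from the exact answer to the threshold.

\begin{definition}
The \emph{noise level} $\sigma$ is the smallest nonnegative number such that $y\,w^{*}\cdot q\ge-\s\!\!\!\!\phantom{x}\sigma$ almost surely. The stream has \emph{margin} $\gamma>0$ if $y\,w^{*}\cdot q\ge\gamma$ almost surely.
\end{definition}

The noise level is at most $1$, and at most any almost sure bound on $|\xi|$. If $\sigma=0$ then $L_{\mathcal{O}}=0$. Our main result is the following.

\begin{theorem}\label{core}
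Let $T\ge8$ and put
$$
B=14\sqrt{d}\,\log T+18\,\sigma d\log^{2}T .
$$
There is an algorithm that knows only $T$ and $D$, stores two vectors in $\R^{D}$, takes $O(D)$ time per query, and for every $w^{*}$ and $\mathcal{D}$ satisfies
\begin{equation}\label{eq:loss}
\E L\le\E L_{\mathcal{O}}+B .
\end{equation}
For every $\gamma>0$ it also satisfies
\begin{equation}\label{eq:hinge}
\E M\le T\,\E\Big(1-\frac{y\,w^{*}\cdot q}{\gamma}\Big)_{+}+\frac{B}{\gamma}.
\end{equation}
In particular, on a stream with margin $\gamma$,
$$
\E M\le\frac{14\sqrt{d}\,\log T}{\gamma}.
$$
\end{theorem}

We call this algorithm \textit{KineticPerceptron}. For comparison, the usual analysis of the perceptron gives (\ref{eq:loss}) with $\sqrt{T}$ in place of $B$. Earlier first-order bounds of the form (\ref{eq:hinge}) have an additive term of order $1/\gamma^{2}$ \cite{vdH20}. Both of those bounds hold for arbitrary sequences, whereas ours uses independence.

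Theorem \ref{core} does not rely on infinite precision, and the memory can be made nearly independent of $D$.

\begin{proposition}\label{bits}
At the price of adding $1$ to the right-hand sides of (\ref{eq:loss}) and (\ref{eq:hinge}), the algorithm runs in $O(D\log(DT))$ bits. If $d$ is known and $B$ is also replaced by $O(B)$, it runs in $d\cdot\mathrm{polylog}(DT)$ bits and $D\cdot\mathrm{polylog}(DT)$ time per query. The subspace $\mathcal{U}$ need not be known.
\end{proposition}

The next statement shows that the noiseless loss and the memory are both optimal up to logarithmic factors.

\begin{proposition}\label{lower}
Let $T\ge d$. For every learner there is a noiseless instance with margin $1/\sqrt{d}$ on which $\E M\ge0.3\,d$ and $\E L\ge0.3\sqrt{d}$. If the learner has at most $d/10$ bits of memory, there is such an instance with $\E L\ge0.3\,T/\sqrt{d}$.
\end{proposition}

Applied in dimension $\lfloor1/\gamma^{2}\rfloor$, it also shows that the order $1/\gamma^{2}$ cannot be improved for $\gamma\ge1/\sqrt{d}$.

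Theorem \ref{core} has two corollaries. The first concerns the batch setting, where the perceptron needs $\tilde{O}(1/(\gamma^{2}\epsilon))$ examples to guarantee error $\epsilon$.

\begin{corollary}\label{batch}
On a stream with margin $\gamma$, the hypothesis $h$ held by \textit{KineticPerceptron} at the start of a uniformly random round satisfies
$$
\E\;\mathbb{P}_{(q,y)}\big(y\,h\cdot q\le0\big)\le\frac{28\sqrt{d}\,\log T}{\gamma T}.
$$
Hence halfspaces with margin $\gamma$ can be properly learned to expected error $\epsilon$, in one pass and near-linear memory, from $\tilde{O}(\sqrt{d}/(\gamma\epsilon))$ examples.
\end{corollary}

The second returns to the protocol of \cite{CRS15}.

\begin{corollary}\label{choose}
Suppose that after seeing $q^{t}$ the learner outputs a number $z^{t}$, chooses $\theta^{t}$, and is told whether $w^{*}\cdot q^{t}+\xi^{t}>\theta^{t}$. Suppose that $|\xi^{t}|\le\sigma$. There is an algorithm that stores four vectors, takes $O(D)$ time per query, and has
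$$
\E\,\frac1T\sum_{t=1}^{T}|z^{t}-w^{*}\cdot q^{t}|
=O\Big(\sigma\log T+\frac{\sqrt{d}\log^{3}T+\sigma d\log^{4}T}{T}\Big).
$$
\end{corollary}

The propositions and corollaries are proved in the Appendix.

\section{The Algorithm}

The algorithm keeps a position $w$, which is its hypothesis, and a velocity $v$. Let $\varphi$ be the standard normal density and define
$$
\eta=\frac{1}{\sqrt{2\log T}},\qquad
\mu(a)=\frac{(1+\eta a)_{+}\,\varphi(a)}{Z},\qquad
Z=\int_{\R}(1+\eta a)_{+}\,\varphi(a)\,da .
$$
Thus $\mu$ is a normal density tilted slightly to the right.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Algorithm 1 - \textit{KineticPerceptron}}\\
\textbf{Input:} Queries $q^{1},\ldots,q^{T}$ and the oracle $\mathcal{O}$.\\
\textbf{Output:} Guesses $s^{1},\ldots,s^{T}$, each made before the oracle answers.\\[3pt]
Draw $w$ and $v$ independently from $N(0,I_{D})$. For $t=1,\ldots,T$:
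\begin{enumerate}
\item Draw $U_{t}$ uniformly from $[-1,1]$. Guess $s^{t}=+1$ if $w\cdot q^{t}>U_{t}$, and $s^{t}=-1$ otherwise.
\item Receive $y^{t}$ and let $x=y^{t}q^{t}$.
\item If $s^{t}\ne y^{t}$, draw $A_{t}$ with density $\mu$ and set $v\leftarrow v+(A_{t}-v\cdot x)\,x$.
\item Draw an exponential variable $E_{t}$ of mean $1$ and set $w\leftarrow w+E_{t}v$.
\end{enumerate}
\end{minipage}}
\medskip

All draws are independent. The position moves in every round. A mistake erases the component of the velocity along the offending example and replaces it with a fresh one, whose mean is about $\eta$.

We explain informally why this helps. Novikoff's proof compares two facts about the perceptron's vector after $M$ mistakes. Its inner product with $w^{*}$ is at least $\gamma M$, and its length is at most $\sqrt{M}$. We make the same comparison for $v$. The fresh components add about $\eta\gamma M$ to $w^{*}\cdot v$. The erased components might cancel this gain, but in expectation they sum to the increment of one fixed function of $w$, and that increment has the favorable sign up to a constant.

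The improvement is in the length. Let $F(w)$ be the average amount by which $w$ violates an example. Step 4 changes $F$ at a rate that is linear in $v$, and the linear tilt in $\mu$ is chosen to balance this change. As a result the measure $e^{-\eta F(w)-\|v\|^{2}/2}\,dw\,dv$ is almost invariant. A system with such an invariant measure can gain energy only by gaining entropy. In $T$ rounds the state spreads over a region of volume $T^{O(d)}$, so $\|v\|^{2}$ remains of order $d\log T$. The comparison becomes $\eta\gamma M\lesssim\sqrt{d\log T}$.

The exponential step lengths make the balance exact, apart from the truncation of $1+\eta a$ at zero. The value of $\eta$ makes the cost of that truncation negligible. The variable $U_{t}$ removes ties and makes the algorithm stable under rounding.

\section{Theoretical analysis}

We state four lemmas and derive Theorem \ref{core} from them. Their proofs are in the Appendix.

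The projections of $w$ and $v$ onto $\mathcal{U}$ start as standard normal vectors, follow the same update rules, and determine all guesses. We therefore identify $\mathcal{U}$ with $\R^{d}$ and write $(w_{t},v_{t})\in\R^{d}\times\R^{d}$ for the projected state after round $t$.

Put $x_{t}=y^{t}q^{t}$ and $b_{t}=y^{t}U_{t}$. The pairs $(x_{t},b_{t})$ are independent and identically distributed, $\|x_{t}\|=1$, and $b_{t}$ is uniform on $[-1,1]$ and independent of $x_{t}$. Define
$$
\chi(w,x,b)=\one[w\cdot x<b],\qquad \chi_{t}=\chi(w_{t-1},x_{t},b_{t}),\qquad a_{t}=v_{t-1}\cdot x_{t}.
$$
Almost surely $\chi_{t}$ is the indicator of a mistake in round $t$, and
\begin{equation}\label{eq:dyn}
v_{t}=v_{t-1}+\chi_{t}(A_{t}-a_{t})x_{t},\qquad w_{t}=w_{t-1}+E_{t}v_{t}.
\end{equation}
We write $\E_{x,b}$ for an average over a fresh pair $(x,b)$ with everything else fixed. Let
$$
F(w)=\E_{x,b}\,(b-w\cdot x)_{+}.
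$$
Since $b$ has a density, $F$ is continuously differentiable, with $\nabla F(w)=-\E_{x,b}[\chi x]$. Below, $G$ denotes a standard normal variable. Since $b-G$ is symmetric,
\begin{equation}\label{eq:F0}
\E F(w_{0})=\tfrac12\E|b-G|\le1 .
\end{equation}

To keep track of the truncation, put $\psi(a)=(-1-\eta a)_{+}$, so that $(1+\eta a)_{+}=1+\eta a+\psi(a)$. Let
$$
Z'=\E e^{\psi(G)},\qquad \Psi(w,v)=\E_{x,b}\big[\chi(w,x,b)\,\psi(v\cdot x)\big].
$$
For $T\ge8$ we have $\log T\ge2$ and $\eta\le1/2$. In particular $0\le\Psi(w,v)\le\|v\|$.

\begin{lemma}\label{kick}
If $A$ has density $\mu$, then $\E A\ge\eta/2$ and $\E A^{2}\le3$. Moreover $1\le Z\le Z'\le1+1/T$.
\end{lemma}

By (\ref{eq:dyn}), $\|v_{t}\|^{2}=\|v_{t-1}\|^{2}+\chi_{t}(A_{t}^{2}-a_{t}^{2})$. Also $E_{t}$ is independent of $v_{t}$, and $\E E_{t}^{2}=2$. Lemma \ref{kick} and Minkowski's inequality give, for $t\le T$, the crude bounds
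\begin{equation}\label{eq:crude}
\E\|v_{t}\|^{2}\le d+3T\le4dT,\qquad
\E\|w_{t}\|^{2}\le\big(\sqrt{d}+T\sqrt{8dT}\big)^{2}\le16dT^{3}.
\end{equation}
These ensure that the expectations we add and subtract below are finite.

The next lemma is the first half of Novikoff's comparison.

\begin{lemma}\label{drift}
Let $u\in\R^{d}$ satisfy $\|u\|\le1$ and $u\cdot x\ge-\sigma$ almost surely. Then
$$
(\E A)\sum_{t=1}^{T}\E[\chi_{t}\,u\cdot x_{t}]\le\E\|v_{T}\|+1+\sigma\,\E F(w_{T}).
$$
\end{lemma}

For the second half we compare the algorithm with a process that runs backwards in time. Define positive random variables $\omega_{t}$ by
\begin{align}
\log\omega_{t}={}&\frac{\|v_{t}\|^{2}-\|v_{t-1}\|^{2}}{2}+\eta\big(F(w_{t})-F(w_{t-1})\big)\nonumber\\
&+\chi_{t}\Big(\psi(a_{t})+\log\frac{Z}{Z'}\Big)-\int_{0}^{E_{t}}\Psi(w_{t-1}+sv_{t},v_{t})\,ds .\label{eq:omega}
\end{align}
The first line is the change in energy, and the second is the correction for the truncation.

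\begin{lemma}\label{reverse}
Let $\rho$ be the standard normal density on $\R^{d}\times\R^{d}$. For every probability density $g$ on $\R^{d}\times\R^{d}$,
$$
\E\Big[\frac{g(w_{T},v_{T})}{\rho(w_{0},v_{0})}\prod_{t=1}^{T}\omega_{t}\Big]\le1 .
$$
\end{lemma}

The terms involving $\psi$ and $\Psi$ telescope in expectation. This leads to the central estimate, which holds for every distribution of $x$.

\begin{lemma}\label{energy}
$\displaystyle\frac14\,\E\|v_{T}\|^{2}+\eta\,\E F(w_{T})\le\frac92\,d\log T$.
\end{lemma}

We can now prove Theorem \ref{core}.

\medskip
\Proof
Let $u$ be the projection of $w^{*}$ onto $\mathcal{U}$. Then $u\cdot x_{t}=y^{t}\,w^{*}\cdot q^{t}\ge-\sigma$. Since $F\ge0$, Lemma \ref{energy} gives
$$
\E\|v_{T}\|\le\sqrt{18d\log T},\qquad \E F(w_{T})\le\frac{9d\log T}{2\eta}.
$$
Lemmas \ref{kick} and \ref{drift} then give
\begin{align}
\sum_{t=1}^{T}\E[\chi_{t}\,u\cdot x_{t}]
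&\le\frac{2}{\eta}\Big(\sqrt{18d\log T}+1+\frac{9\sigma d\log T}{2\eta}\Big)\nonumber\\
&=12\sqrt{d}\log T+2\sqrt{2\log T}+18\sigma d\log^{2}T\ \le\ B,\label{eq:main}
\end{align}
where the last step uses $\log T\ge2$.

In a round with a mistake, $s^{t}=-y^{t}$, so
$$
\ell(s^{t},q^{t})-\ell(y^{t},q^{t})=(u\cdot x_{t})_{+}-(-u\cdot x_{t})_{+}=u\cdot x_{t}.
$$
In every other round this difference is zero. Hence (\ref{eq:main}) is exactly (\ref{eq:loss}). Next,
$$
\chi_{t}\le\Big(1-\frac{u\cdot x_{t}}{\gamma}\Big)_{+}+\frac{\chi_{t}\,u\cdot x_{t}}{\gamma},
$$
and summing expectations gives (\ref{eq:hinge}). On a stream with margin $\gamma$, both $\sigma$ and the first term of (\ref{eq:hinge}) vanish. Time and memory are checked in Appendix \ref{sec:running}.
\bbox

\section{Conclusions}

On independent queries, two vectors are enough to reduce the perceptron's $1/\gamma^{2}$ mistakes to $O(\sqrt{d}\log(T)/\gamma)$, whatever the distribution. When errors are weighted by their distance from the threshold and there is no noise, the same algorithm is within a logarithmic factor of every learner with unlimited memory. In this measure a curator gains little by fixing the threshold, hiding the query-space, or counting on the adversary being unable to store a matrix.

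Our optimality claims concern the weighted loss and the memory. We do not claim that $\sqrt{d}/\gamma$ is the best mistake bound in near-linear memory at each fixed $\gamma\ll1/\sqrt{d}$. We have also not treated queries on curved manifolds, or shown how to outperform the oracle when its bits are flipped at random.

\appendix

\section{Analysis of the running time and memory usage}\label{sec:running}

A round consists of a constant number of vector operations and scalar draws, so it takes $O(D)$ time. Only $w$ and $v$ are kept. To sample from $\mu$, use rejection from the density proportional to $(1+\eta a_{+})\varphi(a)$. This is a mixture of a normal and a Rayleigh density, and the acceptance probability exceeds $1/2$. We now prove Proposition \ref{bits}.

\medskip
\Proof
\emph{Rounding.} Let $\kappa=T^{-5}$. Whenever a vector is initialized or updated, round its coordinates to multiples of $\kappa/\sqrt{D}$. Run the rounded and the exact algorithm with the same examples and the same random draws. In this proof their states are taken in $\R^{D}$, and the rounded one is marked with a tilde.

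Suppose that the first $t$ guesses agree. Step 3 acts on the difference of the two velocities as the identity or as an orthogonal projection. Therefore
$$
\|\tilde v_{t}-v_{t}\|\le(t+1)\kappa,\qquad
\|\tilde w_{t}-w_{t}\|\le\delta_{t}:=(t+1)\kappa\,(1+E_{1}+\cdots+E_{t}).
$$
The next guesses differ only if $U_{t+1}$ falls between $\tilde w_{t}\cdot q^{t+1}$ and $w_{t}\cdot q^{t+1}$. This has conditional probability at most $\delta_{t}/2$. Since $\E\delta_{t}=(t+1)^{2}\kappa$, all guesses agree except with probability at most $T^{3}\kappa=T^{-2}$.

The bounds (\ref{eq:crude}) hold in $\R^{D}$ with $D$ in place of $d$. By Markov's inequality and a union bound, with probability at least $1-T^{-2}$ none of the numbers $\|w_{t}\|$, $\|v_{t}\|$, $\delta_{T}$ exceeds $\sqrt{D}\,T^{4}$. So $O(\log(DT))$ bits per coordinate suffice, and after an overflow we may guess arbitrarily. Both $L$ and $M$ are at most $T$, so the two bad events add at most $2/T$ to their expectations.

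\emph{Sketching.} We use Theorem 9 of \cite{NN13} with distortion $1/2$ and failure probability $T^{-2}$. It provides a random matrix $S$ with $O(d\log^{8}(dT))$ rows and $O(\log^{3}(dT))$ nonzero entries per column, specified by $O(\log(dT))$-wise independent hash functions. For each fixed $d$-dimensional subspace $\mathcal{U}$, with probability at least $1-T^{-2}$,
$$
\tfrac12\|q\|\le\|Sq\|\le\tfrac32\|q\|\qquad\text{for all }q\in\mathcal{U}.
$$
The hash functions occupy $\mathrm{polylog}(DT)$ bits, and $Sq$ is computed in $D\cdot\mathrm{polylog}(DT)$ time.

On this event there is a vector $u$ with $\|u\|\le2$ and $u\cdot Sq=w^{*}\cdot q$ for all $q\in\mathcal{U}$. Run the rounded algorithm on the unit vectors
$$
q'=\Big(\tfrac23Sq,\ \sqrt{1-\tfrac49\|Sq\|^{2}}\Big).
$$
Given $S$, they are independent and identically distributed, and they span at most $d+1$ dimensions. The vector $(u/2,0)$ has norm at most $1$, and its inner product with $q'$ is $\frac13w^{*}\cdot q$. Apply Theorem \ref{core} to it, with $\gamma/3$ in place of $\gamma$, and multiply the losses by $3$. This gives (\ref{eq:loss}) and (\ref{eq:hinge}) with $O(B)$ in place of $B$. If $q'$ is undefined we guess arbitrarily. Failure of the embedding adds at most $1/T$ to either expectation.
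\bbox

\section{Proof of Lemma \ref{kick}}

\Proof
We have $Z=1+\E\psi(G)$, so $1\le Z\le Z'$. Using $e^{-\eta a}\varphi(a)=e^{\eta^{2}/2}\varphi(a+\eta)$ and the normal tail bound,
\begin{align*}
Z'-1&\le\int_{-\infty}^{-1/\eta}e^{-1-\eta a}\varphi(a)\,da
=e^{-1+\eta^{2}/2}\;\mathbb{P}\big(G>1/\eta-\eta\big)\\
&\le e^{-1+\eta^{2}/2}\,e^{-(1/\eta-\eta)^{2}/2}=e^{-1/(2\eta^{2})}=\frac1T .
\end{align*}
Gaussian integration by parts gives
$$
\E A=\frac{\E[G(1+\eta G)_{+}]}{Z}=\frac{\eta\,\mathbb{P}(G>-1/\eta)}{Z}\ge\frac{\eta}{2},
$$
because $1/\eta\ge2$ and $Z\le9/8$. Finally $\E A^{2}\le\E[G^{2}(1+|G|)]\le3$.
\bbox

\section{Proof of Lemma \ref{drift}}

\Proof
If $E$ is exponential with mean $1$ and $h$ is bounded and measurable, then
\begin{equation}\label{eq:exp}
\E\int_{0}^{E}h(s)\,ds=\int_{0}^{\infty}e^{-s}h(s)\,ds=\E h(E).
\end{equation}
Define
$$
F_{u}(w)=\E_{x,b}\big[(u\cdot x)(b-w\cdot x)_{+}\big],\qquad
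H(w)=\E_{x,b}\big[\chi(w,x,b)\,xx^{\top}\big].
$$
Then $\nabla F_{u}(w)=-H(w)u$ and $0\preceq H(w)\preceq I$. Since $-\sigma\le u\cdot x\le1$, we also have $-\sigma F\le F_{u}\le F$. Put $c_{t}=\E[u^{\top}H(w_{t})v_{t}]$.

The pair $(x_{t},b_{t})$ is independent of $(w_{t-1},v_{t-1})$, and $A_{t}$ is independent of both. The velocity update therefore gives
$$
\E[u\cdot v_{t}]-\E[u\cdot v_{t-1}]=(\E A)\,\E[\chi_{t}\,u\cdot x_{t}]-c_{t-1}.
$$
For the position update, condition on $(w_{t-1},v_{t})$ and apply (\ref{eq:exp}) to the function $h(s)=v_{t}\cdot\nabla F_{u}(w_{t-1}+sv_{t})$. This gives
$$
\E F_{u}(w_{t})-\E F_{u}(w_{t-1})=-c_{t}.
$$
Let $J_{t}=u^{\top}(I-H(w_{t}))v_{t}-F_{u}(w_{t})$. The two identities combine to
$$
\E J_{t}-\E J_{t-1}=(\E A)\,\E[\chi_{t}\,u\cdot x_{t}].
$$
Now $J_{T}\le\|v_{T}\|+\sigma F(w_{T})$. Since $v_{0}$ is centered and independent of $w_{0}$, (\ref{eq:F0}) gives $-\E J_{0}=\E F_{u}(w_{0})\le1$. Summing over $t$ proves the lemma.
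\bbox

\section{Proof of Lemma \ref{reverse}}

\Proof
Let $\nu(a)=\varphi(a)e^{\psi(a)}/Z'$, which is a probability density on $\R$. Define
$$
r(w,v,x,b)=\begin{cases}(1+\eta\,v\cdot x)_{+}&\text{if }\chi(w,x,b)=1,\\ 1&\text{otherwise,}\end{cases}
$$
and $\Lambda(w,v)=\E_{x,b}\,r(w,v,x,b)\ge0$. From the definitions of $\psi$ and $\Psi$ and the formula for $\nabla F$,
\begin{equation}\label{eq:Lambda}
\Lambda(w,v)=1-\eta\,v\cdot\nabla F(w)+\Psi(w,v).
\end{equation}

Consider one round. It starts at $(w,v)$, uses the draws $x,b,A,E$, and ends at $(w',v')$. Write $a=v\cdot x$ and $\chi=\chi(w,x,b)$. We claim that almost surely the weight (\ref{eq:omega}) equals
\begin{equation}\label{eq:product}
\omega=\Big(\frac{\nu(a)}{\mu(A)}\Big)^{\chi}\;r(w,v',x,b)\;
\exp\Big(E-\int_{0}^{E}\Lambda(w+sv',v')\,ds\Big).
\end{equation}
If $\chi=0$, the first two factors are $1$ and $v'=v$. If $\chi=1$, then $v'\cdot x=A$, and their product is
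$$
\frac{Z}{Z'}\,e^{\psi(a)}\,\frac{\varphi(a)}{\varphi(A)}
=\frac{Z}{Z'}\exp\Big(\psi(a)+\frac{\|v'\|^{2}-\|v\|^{2}}{2}\Big).
$$
By (\ref{eq:Lambda}), the logarithm of the third factor is
$$
\eta\big(F(w')-F(w)\big)-\int_{0}^{E}\Psi(w+sv',v')\,ds .
$$
This proves (\ref{eq:product}).

For a measurable $f\ge0$ on $\R^{d}\times\R^{d}$, let $(Kf)(w,v)$ be the expectation of $\omega f(w',v')$ for a round started at $(w,v)$. We show that
\begin{equation}\label{eq:sub}
\iint Kf\,dw\,dv\le\iint f\,dw\,dv .
\end{equation}
All integrands below are nonnegative, so the order of integration is free. First integrate over $E$. Its density cancels the factor $e^{E}$ in (\ref{eq:product}) and leaves
$$
h(w,v')=\int_{0}^{\infty}\exp\Big(-\int_{0}^{\tau}\Lambda(w+sv',v')\,ds\Big)f(w+\tau v',v')\,d\tau .
$$

Next fix $w,x,b$ and integrate over $v$ and $A$. If $\chi=1$, write $v=v^{\perp}+ax$ with $v^{\perp}\perp x$, so that $v'=v^{\perp}+Ax$. The density $\mu(A)$ cancels the denominator in (\ref{eq:product}), and $r$ vanishes wherever $\mu(A)$ does. Since $\int\nu=1$, the integral equals
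$$
\iiint\nu(a)\,r(w,v',x,b)\,h(w,v')\,da\,dA\,dv^{\perp}
=\int r(w,v',x,b)\,h(w,v')\,dv'.
$$
If $\chi=0$, then $v'=v$ and $r=1$, so the integral has the same value. Averaging over $(x,b)$ and integrating over $w$ gives
$$
\iint Kf\,dw\,dv=\iint\Lambda(w,v')\,h(w,v')\,dw\,dv'.
$$

Finally, for fixed $\tau$ and $v'$ substitute $w=w'-\tau v'$, and put $\lambda(s)=\Lambda(w'-sv',v')$. The right-hand side becomes
$$
\iint f(w',v')\Big[\int_{0}^{\infty}\lambda(\tau)\exp\Big(-\int_{0}^{\tau}\lambda(s)\,ds\Big)d\tau\Big]dw'\,dv'.
$$
For fixed $(w',v')$ the function $\lambda$ is nonnegative and bounded. So the bracket equals $1-\exp(-\int_{0}^{\infty}\lambda)$, which is at most $1$. This proves (\ref{eq:sub}).

All rounds use independent draws with the same law, and $(w_{0},v_{0})$ has density $\rho$. By the Markov property, the expectation in the lemma equals $\iint K^{T}g\,dw\,dv$. Applying (\ref{eq:sub}) $T$ times bounds it by $\iint g\,dw\,dv=1$.
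\bbox

\section{Proof of Lemma \ref{energy}}

\Proof
Let $R=4T^{3/2}$, and let $g$ be the density of $N(0,R^{2}I_{d})\otimes N(0,4I_{d})$. Lemma \ref{reverse} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\E\log\frac{g(w_{T},v_{T})}{\rho(w_{0},v_{0})}+\sum_{t=1}^{T}\E\log\omega_{t}\le0 .
\end{equation}
By (\ref{eq:crude}) we have $\E\|w_{T}\|^{2}\le dR^{2}$. Hence the first term of (\ref{eq:jensen}) is
\begin{equation}\label{eq:first}
d-d\log(2R)-\frac{\E\|w_{T}\|^{2}}{2R^{2}}-\frac{\E\|v_{T}\|^{2}}{8}
\ \ge\ \frac d2-d\log(2R)-\frac{\E\|v_{T}\|^{2}}{8}.
\end{equation}

For the second term put $p_{t}=\E\Psi(w_{t},v_{t})$. Independence of $(x_{t},b_{t})$ from the past gives $\E[\chi_{t}\psi(a_{t})]=p_{t-1}$. Identity (\ref{eq:exp}), applied conditionally on $(w_{t-1},v_{t})$, gives
$$
\E\int_{0}^{E_{t}}\Psi(w_{t-1}+sv_{t},v_{t})\,ds=p_{t}.
$$
These two parts of (\ref{eq:omega}) therefore sum to $p_{0}-p_{T}\ge-\E\|v_{T}\|$. By Lemma \ref{kick}, $\log(Z/Z')\ge-1/T$. The first line of (\ref{eq:omega}) telescopes. Using $\E\|v_{0}\|^{2}=d$ and (\ref{eq:F0}), we obtain
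\begin{equation}\label{eq:second}
\sum_{t=1}^{T}\E\log\omega_{t}\ge\frac{\E\|v_{T}\|^{2}}{2}-\frac d2+\eta\,\E F(w_{T})-\E\|v_{T}\|-2 .
\end{equation}
Insert (\ref{eq:first}) and (\ref{eq:second}) into (\ref{eq:jensen}), and use $\|v_{T}\|\le\|v_{T}\|^{2}/8+2$. The result is
$$
\frac14\,\E\|v_{T}\|^{2}+\eta\,\E F(w_{T})\le d\log(8T^{3/2})+4 .
$$
For $T\ge8$ we have $\log(8T^{3/2})\le\frac52\log T$ and $4\le2\log T$, which completes the proof.
\bbox

\section{Proof of Proposition \ref{lower}}

\Proof
This is the standard construction. Let the query be uniform on $d$ orthonormal vectors. Let the coordinates of $w^{*}$ along them be independent and uniform on $\{\pm1/\sqrt{d}\}$, and let $\xi=0$. Every mistake then has loss $1/\sqrt{d}$.

When a query appears for the first time, its label is a fair coin independent of the past. The expected number of distinct queries among the first $d$ is at least $(1-1/e)d$. So $\E M\ge\frac12(1-1/e)d\ge0.3\,d$.

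Now suppose that the state before round $t$ has at most $d/10$ bits. The coordinates of $w^{*}$ are independent, so the mutual information between the state and a coordinate is at most $0.1$ bit on average over the coordinates. The query $q^{t}$ is independent of the state and of $w^{*}$. By Fano's inequality and concavity, the probability of a mistake in round $t$ has binary entropy at least $0.9$, so it exceeds $0.3$.

Both bounds hold on average over $w^{*}$, and hence each holds for some $w^{*}$.
\bbox

\section{Online-to-batch conversion}

We prove Corollary \ref{batch}.

\medskip
\Proof
If $w\cdot x\le0$, then $w\cdot x<b$ with probability at least $1/2$. The position $w_{t-1}$ is independent of the example in round $t$. Hence its expected error on a fresh example is at most $2\,\E\chi_{t}$. Averaging over $t$ bounds the expected error of $h$ by $2\,\E M/T$, and Theorem \ref{core} applies.
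\bbox

\section{Thresholds chosen by the adversary}

We prove Corollary \ref{choose}.

\medskip
\Proof
Work in stages $j=3,4,\ldots$, where stage $j$ has $n=2^{j}$ rounds, and stop after round $T$. Stage $j$ answers with a function $z_{j}$ from queries to $[-1,1]$ that is fixed at its start, with $z_{3}=0$.

For each query $q$ of the stage, draw $\theta$ from the density on $[-1,1]$ proportional to $1/(|\theta-z_{j}(q)|+1/n)$. The normalizing integral is at most $2\log(1+n)\le3\log n$. Pass the unit vector $q'=(q,-\theta)/\sqrt{1+\theta^{2}}$ and the oracle's bit to a fresh copy of \textit{KineticPerceptron} with horizon $n$. Save its position $h$ at the start of a uniformly random round of the stage, and set
$$
z_{j+1}(q)=-1+\big|\{\theta\in[-1,1]:h\cdot(q,-\theta)>0\}\big| .
$$
The set is an interval, whose length is computed in $O(D)$ time. The algorithm stores $w$, $v$ and two saved positions.

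Given the earlier stages, the examples of stage $j$ are independent and identically distributed. They fit our model in dimension at most $d+1$, with database $(w^{*},1)/\sqrt{2}$. Both the noise level and the oracle's loss in each round are at most $\sigma$. The guess made from position $h$ agrees with the sign of $h\cdot q'$ with probability at least $1/2$, where the sign of $0$ is taken to be $-1$. By (\ref{eq:loss}), the expected loss of that sign on a fresh example is at most
$$
\epsilon_{n}=2\sigma+\frac{28\sqrt{d+1}\log n+36\,\sigma(d+1)\log^{2}n}{n}.
$$

For a fresh query $q$, let $a=w^{*}\cdot q$ and $\Delta=|z_{j}(q)-a|$, and put $e_{j}=\E\Delta$. Let $\lambda$ be the measure of the set of $\theta\in[-1,1]$ for which exactly one of $h\cdot(q,-\theta)>0$ and $a>\theta$ holds. Then $|z_{j+1}(q)-a|\le\lambda$.

On that set the loss is at least $|a-\theta|/2$, and the density of $\theta$ is at least
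$$
\frac{1}{3\log n\,\big(|a-\theta|+\Delta+1/n\big)} .
$$
A part of the set of measure at least $\lambda/2$ has $|a-\theta|\ge\lambda/4$. With $X=\lambda+4\Delta+4/n$ it follows that
$$
\E\,\frac{\lambda^{2}}{X}\le12\,\epsilon_{n}\log n .
$$
By the Cauchy--Schwarz inequality,
$$
\E\lambda\le\sqrt{12\,\epsilon_{n}\log n\cdot\E X}\le\frac{\E X}{32}+96\,\epsilon_{n}\log n .
$$
Since $\E X=\E\lambda+4e_{j}+4/n$ and $\epsilon_{n}\ge1/n$, this gives $e_{j+1}\le\frac14e_{j}+O(\epsilon_{n}\log n)$. Equivalently,
$$
2^{j+1}e_{j+1}\le\tfrac12\,2^{j}e_{j}+O\big(\sigma n\log n+\sqrt{d}\log^{2}n+\sigma d\log^{3}n\big).
$$
Sum this over the $O(\log T)$ completed stages, whose lengths total at most $T$, and use $e_{3}\le1$. The expected total error is at most
$$
\sum_{j}2^{j}e_{j}=O\big(\sigma T\log T+\sqrt{d}\log^{3}T+\sigma d\log^{4}T\big).
$$
Dividing by $T$ proves the corollary.
\bbox

\end{document}
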